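# Partial regularization of the sum of two maximal monotone operators without multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Let $A$ and $B$ be maximal monotone operators on a Hilbert space, with intersecting domains. The convergence theorem of Mahey and Pham Dinh Tao solves each regularized problem $0\in A_\lambda x+Bx$ exactly and requires bounded multipliers. We remove both requirements. If $\lambda_k\to0$, $\sum\lambda_k^2=\infty$ and $\lambda_{k+1}-\lambda_k=o(\lambda_k^{5/2})$, one resolvent step on each operator per parameter is enough: every weak limit point of a bounded orbit is a generalized solution, hence a zero of a maximal continuation of $A+B$. No averaging or strong monotonicity is used, and $A+B$ need not be maximal or have a zero. In finite dimension, the iterates are bounded and approach the set of generalized solutions whenever this set is nonempty and bounded. The exponent $5/2$ is exact: in $\mathbb R^4$, the result fails when $o$ is replaced by $O$. It also fails for some nonincreasing parameters with $\sum\lambda_k^2=\infty$.*

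## 1. INTRODUCTION

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $X$. We study the problem

$$\text{Find } x\in X \text{ such that } 0\in Ax+Bx \tag{P}$$

through its partial regularization

$$\text{Find } x\in X \text{ such that } 0\in A_\lambda x+Bx. \tag{$P_\lambda$}$$

Here $J^A_\lambda=(I+\lambda A)^{-1}$ and $A_\lambda=(I-J^A_\lambda)/\lambda$. The solutions of $(P_\lambda)$ are the fixed points of $T_\lambda=J^B_\lambda J^A_\lambda$.

Mahey and Pham Dinh Tao [12, Theorem 2] take, in finite dimension, exact solutions $x_k$ of $(P_{\lambda_k})$ with $\lambda_k\downarrow0$. They prove that the limit points of $\{x_k\}$ solve (P) if the *multipliers* $y_k=A_{\lambda_k}x_k$ are bounded. They also prove that $\{x_k\}$ converges if it is bounded and (P) has exactly one solution. They leave two questions open.

- When the multipliers are unbounded, is a limit point still a zero of a maximal continuation of $A+B$? This case already occurs when one projects onto the intersection of a cylinder and a tangent plane [12, Section 5].
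- Can the inner loop be reduced to one iteration,
$$x_{k+1}=J^B_{\lambda_k}J^A_{\lambda_k}x_k, \tag{1}$$
without averaging? They expect so for slowly decreasing parameters, and report knowing no counterexample with $\sum\lambda_k^2=\infty$ [12, Section 7].

The classical theorems on (1), due to Lions [11] and Passty [15], concern weighted averages and a maximal sum. Attouch, Czarnecki and Peypouquet [2] treat penalized versions under summability conditions, and obtain convergence of the iterates themselves for subdifferentials or strongly monotone operators. The case of a fixed parameter is analyzed in [3], and the regularized path in [8] and [13].

For non-maximal sums, the variational sum of Attouch, Baillon and Théra [1] provides a notion of solution. The closest algorithmic results known to us are those of Moudafi and Théra [14] for (1), and of Lassonde and Nagesseur [10] for a forward-backward scheme. Both use the related extended sum, both are ergodic, and both impose bounds on enlargements of the operators at the solutions. Last-iterate residual estimates for a different diagonal method, which selects among the zeros of a maximal sum, were recently given in [4].

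We address the two questions together: we analyze (1) when there may be no multiplier at all. Throughout the paper we assume

$$D(A)\cap D(B)\neq\emptyset, \tag{2}$$

and our condition on the parameters is

$$\lambda_k\to0,\qquad \sum_k\lambda_k^2=\infty,\qquad \lambda_{k+1}-\lambda_k=o(\lambda_k^{5/2}). \tag{H}$$

Condition (H) holds for $\lambda_k=k^{-\gamma}$ with $0<\gamma\le1/2$. It does not require $\{\lambda_k\}$ to be monotone.

The main tool is a residual estimate in which no solution appears (Theorem 1). It yields the convergence result (Theorem 2). Section 5 shows that the exponent $5/2$ is exact. It also shows that, without multipliers, decreasing parameters with $\sum\lambda_k^2=\infty$ are not sufficient. Section 6 applies the method to monotone variational inequalities over an intersection of compact convex sets, with no constraint qualification.

## 2. PRELIMINARY RESULTS

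We identify operators with their graphs and take all parameters in $(0,1]$. The following facts are standard; see [5], and also [17] for part 3 and [7] for part 4.

**PROPOSITION 1:**

1. *$J^A_\lambda$ is nonexpansive and everywhere defined, $A_\lambda x\in A(J^A_\lambda x)$, and $\overline{D(A)}$ is convex.*
2. *Every monotone operator has a maximal monotone continuation. If $G$ is maximal monotone, then $I+G$ is onto.*
3. *The sum of two maximal monotone operators is maximal if one of them has domain $X$. In particular, $A_\lambda+B$ is maximal monotone.*
4. *A nonexpansive map of $X$ with a bounded orbit has a fixed point.*

Given $x\in X$ and $\lambda$, one step of the method produces

$$z=J^A_\lambda x,\qquad x^+=J^B_\lambda z,\qquad y=\frac{x-z}{\lambda},\qquad r=\frac{x-x^+}{\lambda}. \tag{3}$$

Thus $y\in Az$, $r-y\in Bx^+$ and $z-x^+=\lambda(r-y)$. We call $r$ the *residual*. It vanishes exactly when $x$ solves $(P_\lambda)$.

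**LEMMA 1:** *With the notation (3):*

1. *If $w\in A_\lambda u+Bu$, then*
$$\langle w-r,x^+-u\rangle\le\tfrac\lambda4\|r\|^2. \tag{4}$$
2. *If $a\in Au$ and $b\in Bu$, then*
$$\langle a+b-r,x^+-u\rangle+\lambda\left\|y-\tfrac{a+r}2\right\|^2\le\tfrac\lambda4\|a-r\|^2. \tag{5}$$
3. *There is a constant $c_0$, depending only on $A$ and $B$, such that*
$$\lambda\|y\|^2\le c_0\big(1+\max\{\|x\|,\|x^+\|\}\big)(1+\|r\|). \tag{6}$$

*Proof:* Let $a\in Av$ and $b\in Bu$. Adding $\langle y-a,z-v\rangle\ge0$ and $\langle r-y-b,x^+-u\rangle\ge0$ gives

$$\langle a+b-r,x^+-u\rangle\le\langle y-a,\lambda(r-y)+u-v\rangle .$$

For part 1, take $a=A_\lambda u$, $v=u-\lambda a$ and $b=w-a$. The right-hand side becomes $\lambda\langle y-a,r\rangle-\lambda\|y-a\|^2$, which is at most $\lambda\|r\|^2/4$.

For part 2, take $v=u$ and complete the square.

For part 3, use (2) to fix $u$, $a\in Au$ and $b\in Bu$. By (5),

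$$\lambda\|y\|^2\le2\lambda\left\|y-\tfrac{a+r}2\right\|^2+\tfrac\lambda2\|a+r\|^2\le2\|a+b-r\|\,\|x^+-u\|+\lambda\|a\|^2+\lambda\|r\|^2 .$$

Since $\lambda\|r\|^2=\|x-x^+\|\,\|r\|$, this gives (6). ∎

For a single operator with a zero $x^*$, Brezis and Lions [6] showed that the residuals of the proximal iteration decrease in norm and satisfy

$$\|r_n\|^2\le\|x_1-x^*\|^2\Big/\sum_{k\le n}\lambda_k^2 .$$

Theorem 1 takes up their idea of comparing consecutive residuals. In our setting, the residuals need not decrease and there may be no zero to compare with.

## 3. REGULARIZATION WITHOUT MULTIPLIERS

Let $C=\overline{D(A)}\cap\overline{D(B)}$. Let $V$ be the set of pairs $(u,w)$ that are norm limits, as $\lambda\downarrow0$, of pairs $(u_\lambda,w_\lambda)\in A_\lambda+B$. This is the one-parameter form of the variational sum of [1]. The set of *generalized solutions* of (P) is

$$W=\{x\in C:\ \langle w,u-x\rangle\ge0\ \text{ for all }(u,w)\in V\}.$$

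The next facts are essentially known (see [1], [9]). We include the short proof.

**PROPOSITION 2:** *The operator $V$ is monotone, contains $A+B$, and has its domain in $C$. Consequently:*

1. *Every zero of $V$, and in particular every solution of (P), lies in $W$.*
2. *Every point of $W$ is a zero of a maximal monotone continuation of $A+B$.*
3. *If $V$ is maximal, then $W=V^{-1}(0)$.*

*Proof:* Monotonicity passes to the limit. Let $w'\in A_\lambda x+Bx$. For the pair of operators $(A,B-w')$, the point $x$ has zero residual. So (5) gives, for $a\in Au$ and $b\in Bu$,

$$\langle a+b-w',x-u\rangle+\lambda\|A_\lambda x-a/2\|^2\le\tfrac\lambda4\|a\|^2. \tag{7}$$

By Proposition 1, we may choose $(x,w')\in A_\lambda+B$ with $x+w'=u+a+b$. Then (7) gives $\|x-u\|^2\le\lambda\|a\|^2/4$, and hence $(u,a+b)\in V$.

If $(u_\lambda,w_\lambda)\in A_\lambda+B$ converges, then (7) bounds $\lambda\|A_\lambda u_\lambda\|^2$. Therefore $J^A_\lambda u_\lambda\in D(A)$ and $u_\lambda\in D(B)$ have the same limit, which lies in $C$.

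The three consequences follow because a point $x\in C$ lies in $W$ exactly when $V\cup\{(x,0)\}$ is monotone. ∎

In particular, $W$ is the solution set of (P) when $A+B$ is maximal. If $A=\partial f$ and $B=\partial g$, with $f,g$ proper, convex and lower semicontinuous, then $V=\partial(f+g)$ by [1]. In that case $W=\operatorname{Argmin}(f+g)$, whether or not (P) is solvable.

### 3.1. Existence results

**LEMMA 2:** *Let $X$ be finite dimensional and let $W$ be nonempty and bounded. There is no sequence of steps (3), taken from points $x_j$ with parameters $\lambda_j\to0$, such that*

$$\|x_j^+\|\to\infty,\qquad r_j/\|x_j^+\|\to0,$$

*and such that either $r_j\to0$ or $\|x_j\|\le\|x_j^+\|$ for all $j$.*

*Proof:* Suppose there is one. Put $\rho_j=\|x_j^+\|$ and pass to a subsequence with $x_j^+/\rho_j\to d$, $\|d\|=1$.

We have $\|x_j-x_j^+\|=\lambda_j\|r_j\|=o(\rho_j)$, and (6) gives $\lambda_j^2\|y_j\|^2=o(\rho_j^2)$. Hence $z_j/\rho_j\to d$ as well. Since $z_j\in D(A)$ and $x_j^+\in D(B)$, the vector $d$ is a recession direction of both closed convex sets $\overline{D(A)}$ and $\overline{D(B)}$. It is therefore a recession direction of $C$.

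Let $(u,w)\in V$, and take $(u_j,w_j)\in A_{\lambda_j}+B$ converging to it. By (4),

$$\langle w_j,x_j^+\rangle\le\langle w_j-r_j,u_j\rangle+\Big[\langle r_j,x_j^+\rangle+\tfrac{\lambda_j}4\|r_j\|^2\Big].$$

The first term on the right is $o(\rho_j)$. If $r_j\to0$, so is the bracket. If $\|x_j\|\le\|x_j^+\|$, expanding $\|x_j^++\lambda_jr_j\|^2$ shows that the bracket is nonpositive. In both cases $\langle w,d\rangle\le0$.

It follows that $x+td\in W$ for every $x\in W$ and $t\ge0$. This contradicts the boundedness of $W$. ∎

**PROPOSITION 3:** *If $X$ is finite dimensional and $W$ is nonempty and bounded, then $(P_\lambda)$ has a solution for all sufficiently small $\lambda$.*

*Proof:* Suppose that $T_{\lambda_j}$ has no fixed point, for some sequence $\lambda_j\to0$. By Proposition 1.4, the orbits of $T_{\lambda_j}$ are unbounded. Along an orbit the residuals are bounded, because $T_{\lambda_j}$ is nonexpansive. We can thus find $x_j$ with $\|x_j\|\le\|x_j^+\|$ and $\|x_j^+\|\ge j(1+\|r_j\|)$. This contradicts Lemma 2. ∎

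### 3.2. The residual of the proximal iteration

Let $\{x_k\}$ be generated by (1), with arbitrary parameters in $(0,1]$. Define $z_k,y_k,r_k$ by (3), so that $\lambda_kr_k=x_k-x_{k+1}$, and put

$$\theta_k=1-\frac{\lambda_{k+1}}{\lambda_k},\qquad \delta_k=\frac{\theta_k^2}{\lambda_{k+1}} .$$

**THEOREM 1:** *There is a constant $c$, depending only on $A$ and $B$, with the following property. For $1\le\ell\le n$, let*

$$\tau=\sum_{k=\ell}^n\lambda_k^2,\qquad \Delta=\sum_{k=\ell}^{n-1}\delta_k,\qquad M=1+\max_{\ell\le k\le n+1}\|x_k\|.$$

*If $\Delta\le1$, then*

$$\|r_n\|^2\le cM^2\Big(\frac1\tau+\Delta\Big). \tag{8}$$

*Proof:*

**1. Two consecutive residuals.** Put $b_k=r_k-y_k\in Bx_{k+1}$ and $e=y_{k+1}+b_k$. Then

$$y_{k+1}-y_k=e-r_k,\qquad z_{k+1}-z_k=-\lambda_k(e-\theta_ky_{k+1}).$$

The monotonicity of $A$ gives

$$2\langle e-r_k,e\rangle\le2\theta_k\langle e-r_k,y_{k+1}\rangle\le\tfrac12\|e-r_k\|^2+2\theta_k^2\|y_{k+1}\|^2,$$

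that is,

$$\|e\|^2-\|r_k\|^2+\tfrac12\|e-r_k\|^2\le2\theta_k^2\|y_{k+1}\|^2 .$$

Similarly, $b_{k+1}-b_k=r_{k+1}-e$ and $x_{k+2}-x_{k+1}=-\lambda_{k+1}r_{k+1}$. The monotonicity of $B$ gives

$$\|r_{k+1}\|^2-\|e\|^2+\|r_{k+1}-e\|^2\le0 .$$

Add these two inequalities. Using (6) and the inequality $\|\alpha+\beta\|^2\le3(\frac12\|\alpha\|^2+\|\beta\|^2)$, we obtain for $\ell\le k<n$

$$\|r_{k+1}\|^2-\|r_k\|^2+\tfrac13\|r_{k+1}-r_k\|^2\le2c_0M\delta_k(1+\|r_{k+1}\|). \tag{9}$$

**2. A weighted sum.** Let $\tau_k=\sum_{i=\ell}^k\lambda_i^2$, with $\tau_{\ell-1}=0$, and let $R=\max_{\ell\le k\le n}\tau_k\|r_k\|$. For $\ell\le j\le n$, put

$$E_j=\sum_{k=\ell}^j\tau_k\lambda_k^2\|r_k\|^2,\qquad G_j=\sum_{k=\ell}^{j-1}\tau_k^2\|r_{k+1}-r_k\|^2 .$$

Multiply (9) by $\tau_k^2$ and sum over $\ell\le k<j$. Since $\tau_k^2-\tau_{k-1}^2\le2\tau_k\lambda_k^2$, we get

$$\tau_j^2\|r_j\|^2+\tfrac13G_j\le2E_j+2c_0M\Delta(\tau^2+\tau R). \tag{10}$$

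**3. A bound on $E_j$.** Let $g_k=\tau_k\lambda_kr_k$. Summation by parts gives

$$E_j=\sum_{k=\ell}^j\langle g_k,x_k-x_{k+1}\rangle=\langle g_\ell,x_\ell\rangle-\langle g_j,x_{j+1}\rangle+\sum_{k=\ell}^{j-1}\langle g_{k+1}-g_k,x_{k+1}\rangle .$$

As $\lambda_k\|r_k\|\le2M$, the two boundary terms contribute at most $4M^2\tau$. Next,

$$g_{k+1}-g_k=\tau_k\lambda_k(r_{k+1}-r_k)+\lambda_{k+1}^3r_{k+1}-\tau_k\lambda_k\theta_kr_{k+1}.$$

The norms of these three terms have sums at most $\sqrt{\tau G_j}$, $2M\tau$ and $R\sqrt{\tau\Delta}$, respectively. The first and third bounds use the Cauchy–Schwarz inequality, and the third also uses $\theta_k^2\le\delta_k$. Hence

$$2E_j\le12M^2\tau+2M\sqrt{\tau G_j}+2MR\sqrt{\tau\Delta}\le15M^2\tau+\tfrac13G_j+2MR\sqrt{\tau\Delta}.$$

**4. Conclusion.** Insert this in (10) and take the maximum over $j$. We find $R^2\le\alpha+\beta R$, where

$$\alpha=15M^2\tau+2c_0M\Delta\tau^2,\qquad\beta=2M\sqrt{\tau\Delta}+2c_0M\Delta\tau .$$

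Therefore $R^2\le2\alpha+\beta^2$. Since $\Delta\le1\le M$, this is at most $cM^2(\tau+\Delta\tau^2)$. Finally, $\tau\|r_n\|\le R$, which gives (8). ∎

**COROLLARY 1:** *Let $M_n=1+\max_{k\le n+1}\|x_k\|$.*

1. *Under (H), $r_n/M_n\to0$.*
2. *If $\lambda_k=k^{-\gamma}$, then $\|r_n\|=O(M_nn^{\gamma-1/2})$ for $0<\gamma<1/2$, and $\|r_n\|=O(M_n/\sqrt{\log n})$ for $\gamma=1/2$.*

*Proof:*

1. Under (H), $\delta_k=o(\lambda_k^2)$. Fix $K>0$. For large $n$, let $\ell$ be the largest index such that $\sum_{k=\ell}^n\lambda_k^2\ge K$. Then $\ell\to\infty$ as $n\to\infty$, and $K\le\tau\le K+1$. Hence $\Delta\to0$, and (8) gives $\limsup\|r_n\|^2/M_n^2\le c/K$. Now let $K\to\infty$.

2. Here $\delta_k=O(k^{\gamma-2})$. Apply (8) with $\ell=\lceil n/2\rceil$ when $\gamma<1/2$, and with $\ell=\lceil\sqrt n\,\rceil$ when $\gamma=1/2$. ∎

*Remark:* For bounded orbits and these parameters, the residual has the same order as in the Brezis–Lions bound for a single operator. The splitting and the possible blow-up of the multipliers do not affect this order.

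## 4. MAIN CONVERGENCE RESULT

Let $\lambda_k\to0$. For a sequence $\{x_k\}$, let $z_k,x_k^+,y_k,r_k$ be given by (3) with $\lambda=\lambda_k$. We consider two types of sequence.

**(a)** Any sequence with $r_k\to0$. This includes the exact solutions used in [12], and inner loops stopped by a test $\|r_k\|\le\varepsilon_k$ with $\varepsilon_k\to0$.

**(b)** Any sequence generated by (1), with parameters satisfying (H).

**THEOREM 2:** *Assume that $D(A)\cap D(B)\ne\emptyset$, and let $\{x_k\}$ be of type (a) or (b).*

1. *If $\{x_k\}$ is bounded, then $r_k\to0$, $\|y_k\|=O(\lambda_k^{-1/2})$, and every weak limit point of $\{x_k\}$ lies in $W$. For type (a), the last assertion holds without boundedness.*
2. *The sequence $\{x_k\}$ is bounded if $D(A)$ or $D(B)$ is bounded.*
3. *If $X$ is finite dimensional and $W$ is nonempty and bounded, then $\{x_k\}$ is bounded and $\operatorname{dist}(x_k,W)\to0$.*
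4. *Suppose that $W=\{x^*\}$. In finite dimension, $x_k\to x^*$. In any dimension, $x_k\rightharpoonup x^*$ if $\{x_k\}$ is bounded.*

*Proof:*

1. For type (b), Corollary 1 gives $r_k\to0$. For type (a), this holds by definition. The bound on $y_k$ follows from (6).

   Let a subsequence converge weakly to $x$. This subsequence is bounded, so along it $x_k^+-x_k\to0$ and, by (6), $z_k-x_k\to0$. The sets $\overline{D(A)}$ and $\overline{D(B)}$ are weakly closed, so $x\in C$.

   Given $(u,w)\in V$, choose $(u_k,w_k)\in A_{\lambda_k}+B$ converging to it in norm. By (4),
   $$\langle w_k-r_k,x_k^+-u_k\rangle\le\tfrac{\lambda_k}4\|r_k\|^2 .$$
   In the limit, $\langle w,x-u\rangle\le0$. Thus $x\in W$.

2. We have $x_k^+\in D(B)$ and $z_k\in D(A)$. Moreover, $\|x_k^+-u\|\le\|z_k-u\|+\|b\|$ for any fixed $(u,b)\in B$. So $\{x_k^+\}$ is bounded in both cases. It remains to note that $x_k=x_k^++\lambda_kr_k$ for type (a), and $x_{k+1}=x_k^+$ for type (b).

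3. Suppose that $\{x_k\}$ is unbounded. For type (a), a subsequence contradicts Lemma 2 at once.

   For type (b), consider the infinitely many indices $k$ such that $\|x_{k+1}\|=\max_{i\le k+1}\|x_i\|$. Along them, $\|x_k\|\le\|x_k^+\|\to\infty$ and $M_k=1+\|x_k^+\|$. Corollary 1 gives $r_k/\|x_k^+\|\to0$, which again contradicts Lemma 2.

   Hence $\{x_k\}$ is bounded. All its limit points lie in $W$ by part 1, so $\operatorname{dist}(x_k,W)\to0$.

4. This follows from parts 1 and 3. ∎

*Remarks:*

1. Under (2), part 1 and Proposition 2 answer the first question of [12] in the affirmative. For exact solutions this is the easy case, and it is close to the graph-convergence arguments of [1] and [13]. The substance of the theorem lies in type (b).

2. In finite dimension, suppose that $\{y_k\}$ is bounded along a subsequence as in part 1. Passing to the limit in $y_k\in Az_k$ and $r_k-y_k\in Bx_k^+$ shows that the limit point solves (P) itself. This is the situation of [12, Theorem 2]. We do not identify $W$ with the solution set of (P) in general when $A+B$ is not maximal.

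3. Suppose that $X$ is finite dimensional, $A+B$ is maximal and (P) has a unique solution. Then (1) converges to that solution under (H), from every starting point.

4. In the cylinder example of [12], both operators are subdifferentials and $W$ consists of the required projection. So (1) converges under (H), even when (P) has no solution.

## 5. MORE ON THE CHOICE OF THE PARAMETERS

The condition $\sum\lambda_k^2=\infty$ is necessary for a classical reason [6]. If $X=\mathbb C$, $Ax=ix$ and $B=0$, then $W=\{0\}$ and

$$|x_{n+1}|^2=|x_1|^2\prod_{k\le n}(1+\lambda_k^2)^{-1}.$$

We now examine the last condition in (H).

**THEOREM 3:** *For each of the two conditions below, there exist maximal monotone operators on $\mathbb R^4$ satisfying (2), parameters $\lambda_k\to0$ satisfying that condition and $\sum\lambda_k^2=\infty$, and a bounded orbit of (1), such that $W=\{x^*\}$ and $\liminf\|x_k-x^*\|>0$.*

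1. *$\sqrt k\,\lambda_k\to1$ and $\lambda_{k+1}-\lambda_k=O(\lambda_k^{5/2})$.*
2. *$\{\lambda_k\}$ is nonincreasing.*

In both examples, the exact solutions of $(P_\lambda)$ exist for small $\lambda$ and converge to $x^*$, by Proposition 3 and Theorem 2. The failure is therefore due to the parameters alone.

*Proof:*

**The operators.** Write the points of $X=\mathbb C\times\mathbb R\times\mathbb R$ as $(s,q,t)$, with $\langle s,s'\rangle=\operatorname{Re}(\bar ss')$. Let $B$ be the maximal monotone operator with domain $\{t=0\}$ defined by

$$B(s,q,0)=\{is\}\times\{q-1\}\times\mathbb R .$$

Let $h:(0,\frac16]\to\mathbb C$ be of class $C^2$, with

$$|h(t)|,\ \ t|h'(t)|,\ \ t^2|h''(t)|\le\tfrac16,\qquad \lim_{t\downarrow0}h(t)=0. \tag{11}$$

On the convex set $\Omega=\{|s|\le3,\ q\ge\frac12,\ 0<t\le\frac16\}$, define

$$\Phi(s,q,t)=\Big(h(t),\ 0,\ -\langle h'(t),s\rangle-\frac1t\Big).$$

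The symmetric part of the Jacobian of $\Phi$ has only one nonzero entry, namely $t^{-2}-\langle h''(t),s\rangle>0$. Hence $\Phi$ is monotone.

Its graph remains monotone when we adjoin the pair $\big(0,(0,-4,0)\big)$, because on $\Omega$

$$\langle h(t),s\rangle+4q-t\langle h'(t),s\rangle-1\ge0 .$$

Let $A$ be a maximal monotone continuation of this enlarged graph. Then $0\in D(A)\cap D(B)$.

**The set $W$.** Fix $|s|\le3$ and $q\ge\frac12$. For small $\lambda$, the intermediate value theorem gives $t\in[\sqrt{\lambda/2},\sqrt{3\lambda/2}\,]$ such that

$$t^2=\lambda\big(1+t\langle h'(t),s\rangle\big).$$

With $z=(s,q,t)$, the point $u_\lambda=z+\lambda\Phi z$ equals $(s+\lambda h(t),q,0)$, and $A_\lambda u_\lambda=\Phi z$. Thus

$$\big(h(t)+i(s+\lambda h(t)),\ q-1,\ 0\big)\in(A_\lambda+B)u_\lambda .$$

Letting $\lambda\downarrow0$, we get $\big((s,q,0),(is,q-1,0)\big)\in V$. In particular, $x^*=(0,1,0)$ is a zero of $V$, so $x^*\in W$.

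Conversely, a point of $W$ has the form $(s',q',0)$ and satisfies

$$-\langle is,s'\rangle+(q-1)(q-q')\ge0$$

for all such $s$ and $q$. Taking $q=1$ gives $s'=0$. Letting $q$ tend to $1$ from both sides then gives $q'=1$. So $W=\{x^*\}$.

**One iteration.** Suppose that $t\in(0,\frac16]$ satisfies

$$|s-\lambda h(t)|\le3,\qquad t^2=\lambda\big(1+t\langle h'(t),s-\lambda h(t)\rangle\big). \tag{12}$$

Then $J^A_\lambda(s,1,0)=(s-\lambda h(t),1,t)$, and therefore

$$T_\lambda(s,1,0)=\Big(\frac{s-\lambda h(t)}{1+i\lambda},\ 1,\ 0\Big). \tag{13}$$

Both orbits below have the form $x_k=(s_k,1,0)$.

**Part 1.** Take $h(t)=t$. The equation in (12) becomes $(1+\lambda^2)t^2-\lambda t\operatorname{Re}s-\lambda=0$. For bounded $s$, its positive root is

$$t=\sqrt\lambda+\tfrac\lambda2\operatorname{Re}s+O(\lambda^{3/2}).$$

Let $\varepsilon_k=(k+N)^{-1/4}$, with $N$ large, so that $\varepsilon_k-\varepsilon_{k+1}=O(\varepsilon_k^5)$. Write $p_k=s_k-i\varepsilon_k$. Start from $p_1=1$ and define the parameters recursively by

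$$\lambda_k=\varepsilon_k^2\,(1-3\varepsilon_k\operatorname{Re}p_k).$$

Suppose that $|p_k|\le2$; all implied constants below are then absolute. For large $N$, condition (12) holds with

$$t_k=\varepsilon_k-\varepsilon_k^2\operatorname{Re}p_k+O(\varepsilon_k^3).$$

By (13), $(1+i\lambda_k)(s_{k+1}-i\varepsilon_k)=p_k+\lambda_k(\varepsilon_k-t_k)$. Hence

$$p_{k+1}=\frac{p_k+\varepsilon_k^4\operatorname{Re}p_k}{1+i\lambda_k}+O(\varepsilon_k^5). \tag{14}$$

Since $2(\operatorname{Re}p)^2-|p|^2=\operatorname{Re}(p^2)$, it follows that

$$|p_{k+1}|^2-|p_k|^2=\varepsilon_k^4\operatorname{Re}(p_k^2)+O(\varepsilon_k^5),$$

$$\operatorname{Im}(p_{k+1}^2)-\operatorname{Im}(p_k^2)=-2\varepsilon_k^2\operatorname{Re}(p_k^2)+O(\varepsilon_k^3).$$

Consequently, the quantity $Q_k=|p_k|^2+\frac12\varepsilon_k^2\operatorname{Im}(p_k^2)$ satisfies $Q_{k+1}-Q_k=O(\varepsilon_k^5)$.

Now $Q_1=1$ and $\sum_k\varepsilon_k^5\le4N^{-1/4}$. For large $N$, induction therefore gives $|Q_k-1|\le\frac14$ and $\frac12\le|p_k|\le2$ for all $k$. Thus the orbit is bounded and $\liminf|s_k|\ge\frac12$.

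Clearly $\sqrt k\,\lambda_k\to1$. Finally, (14) gives $p_{k+1}-p_k=O(\varepsilon_k^2)$, so $\lambda_{k+1}-\lambda_k=O(\varepsilon_k^5)=O(\lambda_k^{5/2})$.

**Part 2.** Let $\mu_j=4^{-j}$. Let $N_j$ be the first integer at least $16^j/j$ for which

$$\zeta_j=(1+i\mu_j)^{-N_j}$$

has nonpositive real part. Each factor turns the argument by $\arctan\mu_j$, so $N_j=16^j/j+O(4^j)$. Therefore

$$\sum_jN_j\mu_j^2=\infty,\qquad 1-|\zeta_j|\le\tfrac12N_j\mu_j^2\to0 .$$

Fix a large index $j_0$. Put $\omega_{j_0}=1$ and, for $j\ge j_0$,

$$\omega_{j+1}=\frac{\zeta_j}{|\zeta_j|}\,\omega_j,\qquad \kappa_j=\frac{\omega_{j+1}-\zeta_j\omega_j}{1-\zeta_j}.$$

Then $|\omega_j|=1$. Since $|1-\zeta_j|\ge1$, we also have $|\kappa_j|\le1-|\zeta_j|$.

Choose a smooth function $\chi$, supported in $(\frac34,\frac32)$ and equal to $1$ near $1$, and set

$$h(t)=-i\sum_{j\ge j_0}\kappa_j\,\chi(2^jt).$$

The summands have disjoint supports, so (11) holds when $j_0$ is large. Moreover, $h(2^{-j})=-i\kappa_j$ and $h'(2^{-j})=0$.

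Let $\{\lambda_k\}$ take the value $\mu_j$ for $N_j$ consecutive steps, for $j=j_0,j_0+1,\dots$ in turn. Start from $s_1=1$. In the $j$th block, as long as $|s_k|\le2$, condition (12) holds with $t=2^{-j}$, and (13) reads

$$s_{k+1}-\kappa_j=\frac{s_k-\kappa_j}{1+i\mu_j}.$$

If the block starts at $\omega_j$, then throughout the block

$$|\zeta_j|(1-|\kappa_j|)-|\kappa_j|\le|s_k|\le1+2|\kappa_j|\le2,$$

and the block ends at $\kappa_j+\zeta_j(\omega_j-\kappa_j)=\omega_{j+1}$. By induction this holds for every block, so $|s_k|\to1$. ∎

*Remark:* In these examples (P) has no solution. Indeed, a solution would equal $x^*$. But any $a\in Ax^*$ would satisfy $-1-ta_t\ge0$ for all small $t>0$, where $a_t$ is its last coordinate, by monotonicity against the point $(0,1,t)$. This is impossible. Theorem 3 thus concerns the case without multipliers, and says nothing about irregular parameters when (P) is solvable.

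## 6. APPLICATION TO THE DECOMPOSITION OF VARIATIONAL INEQUALITIES

Let $F_1,\dots,F_m$ be maximal monotone operators with domain $\mathbb R^n$. Let $S_1,\dots,S_m$ be compact convex sets whose intersection $S$ is nonempty. With $F=\sum_iF_i$, and $N_S$ the normal cone operator of $S$, consider the problem

$$\text{Find } x\in S \text{ such that } 0\in Fx+N_Sx. \tag{15}$$

Denote its solution set by $\Sigma$. No constraint qualification is imposed. The maximal monotone operators $A_i=F_i+N_{S_i}$ may therefore have a sum with no zero.

The operators $A_i$ can be used in parallel, as in Pierra [16] and [12, Section 6], or in cyclic order:

$$x_{k+1}=\frac1m\sum_{i=1}^mJ^{A_i}_{\lambda_k}x_k, \tag{16}$$

$$x_{k+1}=J^{A_m}_{\lambda_k}\cdots J^{A_1}_{\lambda_k}x_k. \tag{17}$$

**THEOREM 4:** *Under (H), both (16) and (17) satisfy $\operatorname{dist}(x_k,\Sigma)\to0$. For $\lambda_k=k^{-1/4}$, there is a constant $c$ such that*

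$$\sup_{u\in S,\ w\in Fu}\langle w,x_k-u\rangle\le ck^{-1/4},\qquad\max_i\operatorname{dist}(x_k,S_i)\le ck^{-1/8}.$$

*Proof:* Both sequences are bounded, and each $F_i$ is bounded on $S$. Put $r_k=(x_k-x_{k+1})/\lambda_k$. We claim that Corollary 1 holds for both schemes and that, uniformly in $u\in S$ and $w\in Fu$,

$$\langle w,x_{k+1}-u\rangle\le c(\|r_k\|+\lambda_k),\qquad\operatorname{dist}(x_{k+1},S_i)\le c\sqrt{\lambda_k}. \tag{18}$$

The stated rates follow from this claim. It also shows that every limit point $x$ lies in $S$ and satisfies $\langle w,u-x\rangle\ge0$ for all $u\in S$ and $w\in Fu$. The same inequality then holds for $w\in Fu+N_Su$. Since $F+N_S$ is maximal monotone, $x\in\Sigma$.

*The parallel scheme.* This is (1) in $(\mathbb R^n)^m$, with $A=A_1\times\dots\times A_m$ and with $B$ the normal cone operator of the diagonal. So Corollary 1 applies. The estimates (18) follow from (5), with $b=0$, and from (6).

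*The cyclic scheme.* Put

$$x_k^0=x_k,\qquad x_k^i=J^{A_i}_{\lambda_k}x_k^{i-1},\qquad y_k^i=(x_k^{i-1}-x_k^i)/\lambda_k\in A_ix_k^i .$$

Then $r_k=\sum_iy_k^i$ and $x_k^i=x_{k+1}+\lambda_k\sum_{j>i}y_k^j$. Let $u\in S$, $a^i\in F_iu$ and $w=\sum_ia^i$. Summing the inequalities $\langle y_k^i-a^i,x_k^i-u\rangle\ge0$ gives

$$\langle w-r_k,x_{k+1}-u\rangle\le\lambda_k\sum_{i<j}\langle y_k^i-a^i,y_k^j\rangle .$$

We have $2\sum_{i<j}\langle y_k^i,y_k^j\rangle=\|r_k\|^2-\sum_j\|y_k^j\|^2$. With Young's inequality, this yields

$$\langle w-r_k,x_{k+1}-u\rangle+\frac{\lambda_k}4\sum_j\|y_k^j\|^2\le\frac{\lambda_k}2\|r_k\|^2+\lambda_k\sum_j\Big\|\sum_{i<j}a^i\Big\|^2. \tag{19}$$

In particular, (6) holds with $\sum_j\|y_k^j\|^2$ in place of $\|y\|^2$.

Next, set $Y^i=\sum_{j\le i}y_{k+1}^j$ and $e^i=Y^i+\sum_{j>i}y_k^j$. Then $e^0=r_k$, $e^m=r_{k+1}$, and

$$y_{k+1}^i-y_k^i=e^i-e^{i-1},\qquad x_{k+1}^i-x_k^i=-\lambda_k(e^i-\theta_kY^i).$$

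As in step 1 of Theorem 1, the monotonicity of $A_i$ gives

$$\|e^i\|^2-\|e^{i-1}\|^2+\tfrac12\|e^i-e^{i-1}\|^2\le2\theta_k^2\|Y^i\|^2 .$$

Summing over $i$, we get

$$\|r_{k+1}\|^2-\|r_k\|^2+\frac1{2m}\|r_{k+1}-r_k\|^2\le2m^2\theta_k^2\sum_j\|y_{k+1}^j\|^2 .$$

This gives (9) with different constants. Steps 2–4 of Theorem 1 use only (9) and the identity $\lambda_kr_k=x_k-x_{k+1}$. Hence (8) and Corollary 1 hold for (17). The estimates (18) then follow from (19), since $x_k^i\in S_i$. ∎

## 7. CONCLUSION

When the domains intersect, partial regularization needs neither bounded multipliers nor an inner loop. Under (H), bounded orbits of the one-step iteration have only generalized solutions as weak limit points. In finite dimension, the iteration converges as soon as the generalized solution is unique.

The exponent $5/2$ can be read from the proof. A change of parameter adds at most a multiple of $\theta_k^2\|y_{k+1}\|^2$ to the squared residual, and $\|y_k\|^2$ may be as large as $1/\lambda_k$. The dissipation is of order $\lambda_k^2$. These two effects balance when $|\lambda_{k+1}-\lambda_k|$ is of order $\lambda_k^{5/2}$, and Theorem 3 shows that convergence can be lost at that order.

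We do not claim convergence to a single point when $W$ contains several points. In infinite dimension, boundedness of the orbit remains a hypothesis unless one of the domains is bounded.
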